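\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{xspace}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem*{fact}{Fact}

\DeclareMathOperator{\Set}{\mathtt{Set}}
\DeclareMathOperator{\fingrp}{\mathtt{fingrp}}
\DeclareMathOperator{\per}{per}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\def\coq{\textsf{Coq}\xspace}
\def\cic{\textsf{CIC}\xspace}
\def\cicr{$\text{\textsf{CIC}}_{\text{\textsf{ref}}}$\xspace}

\title{Polymorphic Programs over Finite Groups: Definability and the
Price of Parametricity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Keller and Lasson derive a free theorem for the terms that transform
  finite subgroups of an abstract group, given as lists. We prove its
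  converse: the operations on finite groups computed by such terms are
  exactly the residuals of the formations that are decidable in their
  calculus. We then show that this polymorphism can have an exponential
  price. One such residual is computable in polynomial time from the
  multiplication table, yet every polymorphic term for it performs
  $2^{\Omega(n)}$ group operations on lists of length $n$. The proof
  uses the recent circuit lower bound for the noncommutative permanent.
  For saturated or subgroup-closed formations, quasi-polynomially many
  group operations suffice.
\end{abstract}

\section{Introduction}

Parametricity turns the type of a polymorphic program into a theorem
about it~\cite{Reynolds,Wadler,BJP}. Keller and
Lasson~\cite{KL,KLfull} established it for \cicr, a refinement of the
Calculus of Inductive Constructions, in order to automate proofs in
\coq. Their new application comes from Garillot's work on finite group
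theory~\cite{Garillot}. If $\fingrp$ is the type of finite subgroups of
an abstract group, then every term $Z:\fingrp\to\fingrp$ satisfies
\begin{equation}\label{free}
  \phi(Z\,G)=Z\,\phi(G)
\end{equation}
for every morphism $\phi$.

To obtain \eqref{free} in this way, one must first write the
construction at that type, where elements can be multiplied but not
compared. The value of the method thus depends on two questions. Can
every construction that satisfies \eqref{free} be written so? And how
much efficiency is lost in doing it?

In this paper we answer both. We measure the cost of a term by the
number of group operations that it performs on a list of length $n$.
\begin{itemize}
\item The method is complete. Every operation that satisfies
  \eqref{free}, and that can be programmed on multiplication tables, is
  computed by a polymorphic term of cost $2^{O(n\log n)}$. These
  operations are the residuals of the decidable \emph{formations}, in
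  the sense of Gasch\"utz (Theorem~\ref{thm:def}).
\item Exponential cost cannot be avoided. We construct such an
  operation which is computable in polynomial time on tables, but for
  which every polymorphic term has cost $2^{\Omega(n)}$
  (Theorem~\ref{thm:exp}). This is our main result. It assumes no
  conjecture, and it relies on the lower bound for the noncommutative
  permanent proved in the recent preprint~\cite{NC}.
\item For saturated or subgroup-closed formations the cost drops to
  $n^{O(\log^2 n)}$, and for some saturated formations it is not
  polynomial (Theorem~\ref{thm:qp}).
\end{itemize}
It follows that the center, which \cite{KL} gives as an example, cannot
be written at this type. We describe another type which admits it, and
for which parametricity is again complete (Theorem~\ref{thm:pos}).

Evaluating a polymorphic function on one generic instance is a known
idea~\cite{BJC}. So is the use of finite relatively free objects to
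turn natural operations into terms~\cite{Reiterman}; see~\cite{BPS} for
an Eilenberg theorem on formations. Theorem~\ref{thm:def} combines
these two ideas. Polynomial-time algorithms are known for many
residuals~\cite{Murashka}, but they inspect group elements. The closest
analogue of Theorem~\ref{thm:exp} that we know of is the exponential
gap between monotone and general Boolean circuits~\cite{Tardos}. There
too, a syntax that guarantees a preservation property is complete for
it, but only at exponential cost.

\section{Programs over Finite Groups}

We work in \cicr without axioms, with strong elimination restricted as
in~\cite{KL}. Let $\Gamma$ be the context that declares a carrier
$\alpha:\Set_0$, a unit, a product, an inverse, and proofs of the group
axioms. An inhabitant of $\fingrp$ is a list over $\alpha$, with proofs
that it contains the unit and is closed under product and
inverse~\cite[\S5.3]{KLfull}. A \emph{program} is a term $Z$ such that
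$\Gamma\vdash Z:\fingrp\to\fingrp$.

An \emph{$n$-listing} of a finite group $G$ is a list of $n$ elements
of $G$ in which each element occurs at least once. The multiplication
table of $G$ gives a closed instance of $\Gamma$ on a standard finite
type, and each listing gives a closed inhabitant of $\fingrp$.
Logarithms are in base $2$.

\begin{dfn}[Operations]
  An \emph{operation} $\zeta$ assigns to each finite group $G$ a
  subgroup $\zeta(G)$, compatibly with isomorphisms. It is
  \emph{natural} if $\phi(\zeta(G))=\zeta(H)$ for every surjective
  morphism $\phi:G\to H$. It is \emph{effective} if some closed term
  computes it on multiplication tables. A program $Z$ \emph{computes}
  $\zeta$ if it maps every listing of every finite group $G$ to a
  listing of $\zeta(G)$.
\end{dfn}

A \emph{straight-line program} (SLP) starts from its inputs and the
unit. Each instruction multiplies two earlier values or inverts one,
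and some values are marked as outputs. Its \emph{size} is the number of
instructions.

We run programs after extraction, through the embedding of \cicr into
\cic. Extraction replaces types and proofs by a dummy constant. We use
the normalization of \cic and the correctness of
extraction~\cite{Letouzey,MetaCoq}: the extraction of a closed term of
a data type evaluates by weak call-by-value, without getting stuck, to
the extraction of its value.

\begin{lem}\label{lem:slp}
  For every program $Z$ and every $n\geq1$ there is an SLP with $n$
  inputs such that, on every $n$-listing, the extraction of $Z$
  performs exactly the group operations of this SLP and returns its
  outputs.
\end{lem}
\begin{proof}
  Run the extraction of $\lambda\Gamma.Z$ symbolically. The unit and
  the $n$ entries are distinct tokens, that is, constant constructors
  of a fresh type. Product and inverse accept only tokens and return a
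  new token. The run on any closed instance is obtained from this one
  by substituting values for tokens, unless the symbolic run applies a
  token, analyses it by cases, or passes a non-token to a group
  operation.

  Take two instances of the trivial group, whose carriers are different
  one-constructor types and whose operations analyse their arguments by
  cases. Each of the three events would leave at least one of these two
  runs stuck, so none occurs. The symbolic run terminates because these
  two do. It returns a list of tokens, since any other entry would be
  ill-typed in one of the two instances. Its sequence of group
  operations is the required SLP.
\end{proof}

The size of this SLP is the \emph{cost} of $Z$ at $n$. The cost is a
lower bound on the running time. It leaves out the work that depends on
$n$ alone, so our upper bounds on cost are not bounds on running time.

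We write $L_\zeta(n)$ for the least size of an SLP whose outputs list
$\zeta(G)$ on every $n$-listing of every group $G$.

\section{Definability}

A \emph{formation} is a nonempty class $\fF$ of finite groups that is
closed under homomorphic images and finite subdirect products. Every
finite group $G$ then has a least normal subgroup $G^\fF$ with quotient
in $\fF$, its \emph{residual}~\cite{DH}. For instance, the derived
subgroup is the residual for abelian groups. We call $\fF$
\emph{decidable} if a closed term decides membership on multiplication
tables.

Let $\cG_{r,n}$ be the quotient of the free group of rank $r$ by the
intersection of its normal subgroups of index at most $n$. This group
is finite. Every $r$-tuple in a group of order at most $n$ is the image
of its generators under a morphism.

\begin{lem}\label{lem:generic}
  Any element of $\cG_{r,n}$, and some generating set of any of its
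  subgroups, can be computed from the $r$ generators by an SLP of size
  $n^{O(r+\log^2n)}$.
\end{lem}
\begin{proof}
  There are $n^{O(\log^2n)}$ groups of order at most $n$~\cite{Pyber},
  so $\log|\cG_{r,n}|\leq n^{r+O(\log^2n)}$. In a finite group $G$,
  every element has an SLP of size at most $(1+\log|G|)^2$ over any
  generating set~\cite{BS}, and every subgroup is generated by at most
  $\log|G|$ elements.
\end{proof}

The next lemma passes from generators to listings. It combines
universal traversal sequences~\cite{AKLLR} with random
subproducts~\cite{BCFLS}.

\begin{lem}\label{lem:closure}
  For all $r,m\geq1$ there is an SLP with $r$ inputs, size $O(r^2m^5)$
  and $O(rm^5)$ outputs, which lists $\langle g_1,\dots,g_r\rangle$
  whenever this group has order at most $m$.
\end{lem}
\begin{proof}
  Let $G$ be such a group, and let
  $z=g_1^{\epsilon_1}\cdots g_r^{\epsilon_r}$ for independent uniform
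  bits $\epsilon_i$. If $H$ is a proper subgroup and $g_i$ is the last
  generator outside $H$, the two values of $\epsilon_i$ cannot both put
  $z$ in $H$. So $z\notin H$ with probability at least $1/2$. Hence the
  values that $z$ takes with probability at least $1/(2m)$
  generate~$G$.

  Consider the walk that multiplies by an independent copy of $z$ at
  each step. It is irreducible and its stationary distribution is
  uniform, so its mean return times are at most $m$. If the step from
  $u$ to $v$ has probability at least $1/(2m)$, the mean time from $v$
  to $u$ is therefore at most $2m^2$. Such steps connect $G$ strongly,
  so all mean hitting times are at most $2m^3$. By Markov's inequality,
  $4m^3t$ steps miss a given element with probability at most $2^{-t}$.

  Counting Cayley graphs, there are at most $m^{mr+2}$ choices of the
  group, its generators and the element. So for $t=O(rm^2)$ one
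  sequence of bits works for all of them. We output the positions of
  this walk.
\end{proof}

\begin{thm}[Definability]\label{thm:def}
  For an operation $\zeta$, the following are equivalent:
  \begin{enumerate}
  \item some program computes $\zeta$;
  \item $\zeta$ is natural and effective;
  \item $\zeta$ is the residual of a decidable formation.
  \end{enumerate}
  In that case every program for $\zeta$ has cost at least
  $L_\zeta(n)$, and one of them has cost exactly $L_\zeta(n)$ for all
  $n$. Moreover $L_\zeta(n)\leq2^{O(n\log n)}$.
\end{thm}
\begin{proof}
  $(1\Rightarrow2)$ Surjections map listings to listings and commute
  with SLPs, so Lemma~\ref{lem:slp} gives naturality. It also gives the
  lower bound on cost. To compute $\zeta$ on a table, check the group
  axioms and instantiate the program.

  $(2\Leftrightarrow3)$ Let $\zeta$ be natural and put
  $\fF=\{G\mid\zeta(G)=1\}$. The subgroup $\zeta(G)$ is normal, and
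  $G/N\in\fF$ if and only if $\zeta(G)\leq N$. So $\fF$ is a formation
  with residual $\zeta$. Conversely, every residual satisfies
  $(G/N)^\fF=G^\fF N/N$. Membership and residual are computed from each
  other by exhaustive search.

  $(2\Rightarrow1)$ An $n$-listing of $G$ defines a surjection
  $\cG_{n,n}\to G$, which maps $\zeta(\cG_{n,n})$ onto $\zeta(G)$.
  Lemmas~\ref{lem:generic} and~\ref{lem:closure} thus give
  $L_\zeta(n)\leq2^{O(n\log n)}$.

  On a list $l$ of length $n$, our program searches the SLPs within
  this bound by increasing size. It selects the first one such that, on
  every $n$-listing of every tabulated group $G$, the outputs (a) form
  a subgroup and (b) list $\zeta(G)$. Both tests are finite. As a
  default it selects the SLP that outputs its inputs. It then evaluates
  the selected SLP once on $l$. Thanks to the default, the calculus
  proves that the selected SLP satisfies (a), even if it cannot prove
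  that $\zeta$ is natural.

  It remains to prove, in the context $\Gamma$, that the output list is
  a subgroup. This goal is a proposition, so we may destruct the
  closure proofs of $l$ finitely many times. We obtain tables for unit,
  product and inverse on $\{1,\dots,n\}$ that the map $i\mapsto l_i$
  respects. This map also respects the congruence generated by the
  instances of the group axioms, which is found by a finite
  computation. The quotient is a tabulated group with an $n$-listing,
  together with a morphism to $\alpha$ that sends this listing to $l$.
  By (a), the output list is the image of a subgroup.
\end{proof}

\section{The Price of Parametricity}

A noncommutative circuit computes a polynomial in noncommuting
variables from variables and constants, using binary sums and products.
We use the following result, which is proved over every field.

\begin{fact}[\cite{NC}]
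  There is $c>0$ such that, for all large $\nu$, every noncommutative
  circuit over $\F_3$ computing
  \[
    \per_\nu=\sum_{\pi\in S_\nu}x_{1,\pi(1)}\cdots x_{\nu,\pi(\nu)}
  \]
  has size at least $2^{c\nu}$.
\end{fact}

We shall turn an SLP for a suitable residual into such a circuit. The
difficulty is that a specification only constrains the \emph{set} of
outputs, whereas the permanent has exact coefficients. We therefore
design a residual that ties a coordinate which depends on the input to
another which does not.

\subsection{The operation}

Fix $k\geq2$. For a finite group $G$, let $P$ be the intersection of
the kernels of all surjections $G\to A_5$, with $P=G$ if there is none.
This is the residual for the formation of direct powers of $A_5$. We
call the simple direct factors of $G/P$ its \emph{factors}. For each
factor $S$ we put
\[
  r_S=\sum_{s\in S}(s-1)\ \in\ \ZZ[G/P].
\]
Let $\gamma_i(P)$ be the lower central series of $P$. We write
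$\Lambda_i=\gamma_i(P)/\gamma_{i+1}(P)$ additively. Conjugation makes
$\Lambda_i$ a $\ZZ[G/P]$-module, and the left-normed commutator induces
a $k$-linear map $\Lambda_1^k\to\Lambda_k$.

\begin{dfn}[The operation $\zeta_k$]
  For $y_1,\dots,y_k\in\Lambda_1$, let
  \begin{align*}
    \Delta(y_1,\dots,y_k)={}&3\,[y_1,\dots,y_k]\\
    &-\sum[r_{S_1}y_1,\dots,r_{S_{k-1}}y_{k-1},y_k],
  \end{align*}
  where the sum ranges over all sequences $S_1,\dots,S_{k-1}$ of
  pairwise distinct factors. Then $\zeta_k(G)$ is the preimage in
  $\gamma_k(P)$ of the subgroup of $\Lambda_k$ generated by the values
  of $\Delta$.
\end{dfn}

\begin{lem}\label{lem:natural}
  The operation $\zeta_k$ is natural, and it is computable in
  polynomial time from the multiplication table.
\end{lem}
\begin{proof}
  A surjection $G\to H$ maps $P$ and each $\gamma_i(P)$ onto the
  corresponding subgroups of $H$. It kills some factors, and sends
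  their elements $r_S$ to $0$. It matches the other factors bijectively
  with those of $H$. So the induced surjections on $\Lambda_1$ and
  $\Lambda_k$ commute with $\Delta$, which gives naturality.

  Let $n=|G|$. A morphism to $A_5$ is determined by the images of at
  most $\log n$ generators, so $P$ is found among
  $60^{\log n}=n^{O(1)}$ trials. There are at most $\log n$ factors and
  at most $n^k$ arguments for $\Delta$.
\end{proof}

\subsection{A family of test groups}

We consider block upper triangular matrices over $\F_3$ with
\emph{levels} $0,\dots,k$. Levels $0$ and $k$ have dimension $1$, and
every other level has a basis indexed by $A_5$. The \emph{base vector}
of a level is its only basis vector, or the one indexed by the unit.
Let $B$ be the group of those matrices whose diagonal blocks are
\[
  1,\ \rho(s_1),\ \dots,\ \rho(s_{k-1}),\ 1\qquad(s_i\in A_5),
\]
where $\rho$ is the regular permutation representation. Let $U$ be the
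subgroup where all $s_i$ are trivial. Let $T$ be the group of upper
unitriangular matrices over $\ZZ/9$ with indices $0,\dots,k$.

For $1\leq l\leq k$, the \emph{$l$-th slot} of a matrix is its block,
or entry, in position $(l-1,l)$. Its \emph{corner} is its entry in
position $(0,k)$. Let $\sigma_l$ be the sum of the entries of the
$l$-th slot, modulo $3$. It is a morphism to $\F_3$ on $T$, and also on
$B$, since permutation matrices preserve sums of entries. So
\[
  W=\{(g,g')\in B\times T\mid\sigma_l(g)=\sigma_l(g')
    \text{ for all }l\}
\]
is a group, whose order depends only on $k$.

Fix generators $u,v$ of $A_5$. Given \emph{labels}
$a_1,\dots,a_{k-1}\in\{0,1\}^N$, let $K_a\leq W$ be generated by the
following $N+k+2$ elements.
\begin{itemize}
\item The block diagonal matrices with $(s_i)_i$ equal to
  $(u,\dots,u)$, to $(v,\dots,v)$, and to
  $(u^{a_{1,j}},\dots,u^{a_{k-1,j}})$ for $1\leq j\leq N$. Each is
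  paired with the identity of $T$.
\item The elements $h_1,\dots,h_k$. Both components of $h_l$ are the
  identity plus a single $1$ in the $l$-th slot. In $B$, this $1$ joins
  the two base vectors.
\end{itemize}
Put $\lambda(a)=1$ if the labels are pairwise distinct, and
$\lambda(a)=0$ otherwise. An element of $W$ that differs from the
identity only in its two corners will be written as a pair in
$\F_3\times\ZZ/9$.

\begin{lem}\label{lem:test}
  The group $\zeta_k(K_a)$ is generated by $(-\lambda(a),3)$.
\end{lem}
\begin{proof}
  The $k-1$ diagonal projections $K_a\to A_5$ are onto. The
  intersection of their kernels is $K_a\cap(U\times T)$. This is a
  normal $3$-subgroup, so every surjection to $A_5$ kills it, and it
  equals $P$. Two projections with the same kernel differ by an
  automorphism that fixes $u$ and $v$. They are then equal, which
  happens exactly when their labels are equal. Hence $K_a/P$ is the
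  full product $A_5^{k-1}$ if $\lambda(a)=1$, and it has fewer than
  $k-1$ factors otherwise.

  We have $\gamma_{k+1}(P)=1$, and $\gamma_k(P)$ is supported on the
  corners. Expand the left-normed Lie bracket as
  \[
    [X_1,\dots,X_k]=\sum_{\pi\in S_k}\varepsilon_\pi
    X_{\pi(1)}\cdots X_{\pi(k)}.
  \]
  Here $\varepsilon_{\mathrm{id}}=1$, and $\varepsilon_\pi\neq0$
  implies $\pi(1)=k$ or $\pi(k)=k$. Let $y_1,\dots,y_k\in P$, and write
  $y^{(l)}$ for the $l$-th slot of $y$ in either component. In that
  component, the corner of $[y_1,\dots,y_k]$ is
  \begin{equation}\label{corner}
    \sum_\pi\varepsilon_\pi\,y_{\pi(1)}^{(1)}\cdots y_{\pi(k)}^{(k)}.
  \end{equation}
  It follows that $3[y_1,\dots,y_k]=(0,3\theta)$, where
  \[
    \theta=\sum_\pi\varepsilon_\pi\prod_{l=1}^k\sigma_l(y_{\pi(l)})
    \ \in\ \F_3.
  \]

  We claim that the sum in the definition of $\Delta$ equals
  $(\lambda(a)\theta,0)$. If $\lambda(a)=0$, the sum is empty.
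  Otherwise let $E_j$ be the factor acting on level $j$. Conjugation
  fixes the slots in $T$, so $r_{E_j}$ annihilates them and the second
  coordinate is $0$.

  In $B$ we have $\sum_s\rho(s)=\mathbf J$, the all-ones matrix, and
  $60=0$ in $\F_3$. So $r_{E_j}$ multiplies slot $j$ by $\mathbf J$ on
  the right, multiplies slot $j+1$ by $\mathbf J$ on the left, and
  annihilates the other slots. Fix a term $\pi$ of \eqref{corner} with
  $\varepsilon_\pi\neq0$. A sequence of factors can contribute to it
  only if the argument in slot $l$, when it is not $y_k$, receives
  $E_{l-1}$ or $E_l$. If $\pi(k)=k$, slot $1$ must receive $E_1$, then
  slot $2$ must receive $E_2$, and so on. If $\pi(1)=k$, slot $k$ must
  receive $E_{k-1}$, then slot $k-1$ must receive $E_{k-2}$, and so on.
  In both cases just one sequence remains. Its contribution is
  $\varepsilon_\pi$ times
  \[
    y_{\pi(1)}^{(1)}\,\mathbf J\,y_{\pi(2)}^{(2)}\,\mathbf J\cdots
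    \mathbf J\,y_{\pi(k)}^{(k)}=\prod_{l=1}^k\sigma_l(y_{\pi(l)}).
  \]
  This proves the claim. Thus
  $\Delta(y_1,\dots,y_k)=\theta\cdot(-\lambda(a),3)$, and $\theta=1$
  when $y_l=h_l$ for all $l$.
\end{proof}

\subsection{From programs to circuits}

An SLP can be evaluated in any group, including groups in which its
inputs list no subgroup. We evaluate it on transition matrices, as is
done for Hadamard products of noncommutative polynomials~\cite{AJS}.
From now on, implied constants may depend on $k$.

\begin{lem}\label{lem:circuit}
  There is a constant $C$, depending only on $k$, such that the
  following holds for $N\geq1$ and $n\geq CN$. Let $I_0,\dots,I_k$ be
  sets of at most $m$ \emph{states}, with $I_0$ and $I_k$ singletons.
  Give each state of $I_1,\dots,I_{k-1}$ a label in $\{0,1\}^N$. For
  $q\in I_{l-1}$ and $q'\in I_l$, let $Y_l(q,q')$ be a noncommutative
  polynomial over $\F_3$. Consider
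  \begin{equation}\label{paths}
    \sum Y_1(q_0,q_1)\cdots Y_k(q_{k-1},q_k),
  \end{equation}
  summed over the sequences $q_l\in I_l$ whose $k-1$ labels are
  pairwise distinct. This sum can be computed from the $Y_l(q,q')$ with
  $O((L_{\zeta_k}(n)+N^2)\,m^3)$ gates.
\end{lem}
\begin{proof}
  Apply Lemma~\ref{lem:closure} with the order bound $|W|$. It gives
  one SLP, of size $O(N^2)$ and with at most $CN$ outputs, that lists
  every $K_a$ from its generators. Pad this listing to length $n$ with
  units, and compose with an optimal SLP for $\zeta_k$. The result has
  size $L_{\zeta_k}(n)+O(N^2)$ and lists $\zeta_k(K_a)$ for every $a$.

  The components in $T$ of the generators do not depend on $a$, so
  neither do those of the outputs. By Lemma~\ref{lem:test}, some output
  $w$ has corner $3$ in $T$. By the same lemma, \emph{its corner in $B$
  is $-\lambda(a)$ for every $a$.}

  We now evaluate $w$ on larger matrices, whose entries are
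  polynomials. Replace level $l$ by one copy of itself for each state
  of $I_l$. A diagonal generator acts on the copy $q$ by the block that
  the label of $q$ prescribes, and by $1$ on levels $0$ and $k$. The
  generator $h_l$ becomes $1+H_l$. Here $H_l$ has the entry $Y_l(q,q')$
  between the base vectors of the copies $q\in I_{l-1}$ and
  $q'\in I_l$, and is zero elsewhere. Its inverse is $1-H_l$.

  Write $w$ as a word in the generators and their inverses, and expand
  its corner as a sum over paths from level $0$ to level $k$. A path
  never goes down a level, and it stays in one copy while it is on a
  given level. It thus determines states $q_0,\dots,q_k$. Let $a$ be
  their labels. The paths with these states correspond to the paths in
  the expansion of $w$ in $K_a$, with weights multiplied by
  $Y_1(q_0,q_1)\cdots Y_k(q_{k-1},q_k)$. Hence the corner is the
  opposite of \eqref{paths}.

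  To build the circuit, carry each value of the SLP together with its
  inverse. An instruction then takes at most two products of matrices
  of dimension $O(m)$.
\end{proof}

\begin{thm}[Exponential price]\label{thm:exp}
  For some $k$, the operation $\zeta_k$ is computable in polynomial
  time on multiplication tables and is computed by a program, but every
  program computing it has cost $2^{\Omega(n)}$.
\end{thm}
\begin{proof}
  Polynomial-time functions are primitive recursive, hence definable by
  closed terms. By Lemma~\ref{lem:natural} and Theorem~\ref{thm:def},
  it remains to bound $L_{\zeta_k}$ from below. With $c$ as in the
  Fact, choose $D\geq2$ such that $(3D)^7\leq2^{cD}$, and let
  $k=D(D-1)+1$.

  Let $\nu=Db$. Let $\cA$ be the set of $b$-element subsets of
  $\{1,\dots,\nu\}$, and $M=|\cA|$. Then $2^b\leq M\leq(3D)^b$, so
  $M^7\leq2^{c\nu}$. Split the rows into $D$ consecutive groups of $b$
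  rows, and let $p_i(A)$ be the permanent on the $i$-th group of rows
  and the set of columns $A$. Then
  \begin{equation}\label{laplace}
    \per_\nu=\sum p_1(A_1)\cdots p_D(A_D),
  \end{equation}
  summed over pairwise disjoint $A_1,\dots,A_D\in\cA$. Dynamic
  programming over subsets computes each $p_i(A)$ with $O(b2^b)$ gates,
  and so all of them with $O(M^3)$ gates.

  We put \eqref{laplace} in the form \eqref{paths}. For $A,A'\in\cA$,
  let $\omega(A,A')$ be $-1$ if they are disjoint and $0$ otherwise.
  Add a symbol $\star$, and choose $\omega(A,\star)\in\F_3$ so that the
  sum of $\omega(A,A')$ over $A'\in\cA\cup\{\star\}$ is zero. Index the
  levels $1,\dots,k-1$ by the ordered pairs of distinct elements of
  $\{1,\dots,D\}$, in lexicographic order. For $i<j$:
  \begin{itemize}
  \item level $(i,j)$ has states $A\in\cA$, with label $(i,j,A)$ and
    weight $1$;
  \item level $(j,i)$ has states $(A,A')\in\cA\times(\cA\cup\{\star\})$,
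    with label $(i,j,A')$ and weight $\omega(A,A')$.
  \end{itemize}
  In both cases we call $A$ the \emph{set} of the state.

  For $l<k$, let $q'\in I_l$ have set $A$. If level $l$ is the first
  one with first coordinate $i$, let $Y_l(q,q')$ be the weight of $q'$
  times $p_i(A)$. For the other levels, let $Y_l(q,q')$ be the weight
  of $q'$ if $q$ also has set $A$, and $0$ if not. Let $Y_k$ be
  constantly $1$.

  A nonzero term of \eqref{paths} now amounts to sets $A_1,\dots,A_D$
  and a value $A'_{ij}$ for each $i<j$. Its labels are distinct exactly
  when $A'_{ij}\neq A_i$ for all $i<j$. Summing over $A'_{ij}$ gives
  the scalar
  \[
    \sum_{A'\neq A_i}\omega(A_j,A')=-\omega(A_j,A_i),
  \]
  which is $1$ if $A_i$ and $A_j$ are disjoint and $0$ otherwise. So
  \eqref{paths} equals $\per_\nu$.

  Each level has $O(M^2)$ states, and the labels fit in $N=O(b)$ bits.
  Given a large $n$, we can therefore choose $b=\Omega(n)$ with
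  $CN\leq n$. The Fact and Lemma~\ref{lem:circuit} give
  \[
    M^7\leq2^{c\nu}\leq O\big((L_{\zeta_k}(n)+N^2)\,M^6\big).
  \]
  Since $M\geq2^b$ and $N=O(b)$, we get
  $L_{\zeta_k}(n)\geq2^{\Omega(n)}$.
\end{proof}

\section{Applications}

\subsection{Classical formations}

A formation $\fF$ is \emph{saturated} if $G/\Phi(G)\in\fF$ implies
$G\in\fF$, where $\Phi$ denotes the Frattini subgroup. Nilpotent,
supersoluble and soluble groups are examples. The exponential price
does not arise for such formations.

\begin{thm}\label{thm:qp}
  If a formation is saturated or closed under subgroups, its residual
  $\zeta$ satisfies $L_\zeta(n)\leq n^{O(\log^2n)}$. For some decidable
  saturated formation, $L_\zeta(n)\geq n^{\Omega(\log n/\log\log n)}$
  for infinitely many $n$.
\end{thm}
\begin{proof}
  Say that an SLP \emph{tests} $\fF$ if, on every $n$-listing of every
  $G$, its outputs are all trivial exactly when $G\in\fF$. Applying
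  this to the quotients of $G$ shows that the outputs have normal
  closure $G^\fF$. We can conjugate them by all the inputs and use
  Lemma~\ref{lem:closure}, at polynomial cost. So it suffices to build
  a test of size $n^{O(\log^2n)}$. Let $n\geq2$ and
  $d=\lceil\log n\rceil$. In every $n$-listing $x$, some $d$-tuple of
  entries $x_I$ generates the group.

  If $\fF$ is closed under subgroups, take generators of
  $\cG_{d,n}^\fF$ from Lemma~\ref{lem:generic} and evaluate them on all
  $n^d$ tuples $x_I$. They all vanish if $G\in\fF$. Otherwise one of
  them does not vanish on a generating tuple.

  Let $\fF$ be saturated. By the Gasch\"utz--Lubeseder--Schmid
  theorem~\cite[IV.4.6]{DH}, there are classes of groups $f(p)$ such
  that $G\in\fF$ if and only if every chief factor $X$ of $G$ is
  \emph{good}, meaning that $G/C_G(X)\in f(p)$ for every prime $p$
  dividing $|X|$. Call the other chief factors \emph{bad}.

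  In $\cG=\cG_{2d+1,n}$, let $Y$ be the normal closure of the first
  generator $y$. Let $R_1=\cG^\fF$. Let $R_2$ be the intersection of
  the kernels of the surjections from $\cG$ that send $y$ into a bad
  minimal normal subgroup. All $\cG$-chief factors of $Y/(Y\cap R_1)$
  are good. All those of $Y/(Y\cap R_2)$ are bad, because this group
  embeds equivariantly in a product of bad minimal normal subgroups. By
  the Jordan--H\"older theorem, $Y=(Y\cap R_1)(Y\cap R_2)$. Write
  $y=ww'$ accordingly. On tuples in groups of order at most $n$, the
  word $w$ has three properties.
  \begin{itemize}
  \item It vanishes if its first argument does.
  \item It vanishes if its arguments generate a group in $\fF$.
  \item It returns its first argument if that lies in a bad minimal
    normal subgroup of the group generated by the arguments.
  \end{itemize}

  For each index $j$ and each $d$-tuple $J$, start from $z=x_j$.
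  Replace $z$ by $w(z,x_J,x_I)$ successively for all $d$-tuples $I$,
  and output the result. If $G\in\fF$, then $z$ is trivial after a step
  at which $x_I$ generates $G$, and it stays trivial. If $G\notin\fF$,
  some quotient of $G$ has a bad minimal normal subgroup $V$. Choose
  $x_J$ generating $G$, and $x_j$ with a nontrivial image in $V$. The
  image of $z$ in that quotient then never changes. So this SLP tests
  $\fF$, and Lemma~\ref{lem:generic} bounds its size.

  For the lower bound, let $r\geq2$, $m=2^{r+1}$ and $n=120^m$. Let $C$
  be a space of polynomial functions $\F_2^r\to\F_2$ of degree at most
  $\lfloor r/2\rfloor$ that contains all those of smaller degree. It is
  invariant under translations. There are $2^{\Omega(m^2/\log m)}$ such
  spaces, because there are $\Theta(m/\sqrt{\log m})$ monomials of
  degree $\lfloor r/2\rfloor$. The maps
  $(x,\epsilon)\mapsto(x+t,\epsilon+g(x))$, for $t\in\F_2^r$ and
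  $g\in C$, form a transitive $2$-group $Q_C\leq S_m$. The group
  $G_C=A_5^m\rtimes Q_C$ has order at most $n$. Its socle $A_5^m$ is
  its only nonabelian chief factor, and has trivial centralizer.

  An isomorphism $G_C\to G_{C'}$ permutes the factors of the socle, and
  so conjugates $Q_C$ to $Q_{C'}$ in $S_m$. Dividing by $m!$, we are
  left with $M=n^{\Omega(\log n/\log\log n)}$ isomorphism classes.
  There are only $2^{O((n+s)\log(n+s))}$ SLPs of size at most $s$. So,
  for large $r$, some set of these classes cannot be told from the
  remaining ones, by triviality of the outputs, with size below
  $\sqrt M$. For each $r$, take the first set that requires the largest
  size. Let $\mathcal X$ be the union of these sets; groups for
  different $r$ have different socles.

  Let $\fF$ consist of the groups $G$ with no nonabelian chief factor
  $X$ such that $G/C_G(X)\in\mathcal X$. It is a formation by the
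  Jordan--H\"older theorem, and it is saturated because $\Phi(G)$ is
  nilpotent. Membership is primitive recursive. Since $G_C\in\fF$
  exactly when $G_C\notin\mathcal X$, we have $L_\zeta(n)\geq\sqrt M$.
\end{proof}

\subsection{The center and other subgroup functors}

By Theorem~\ref{thm:def}, no program computes the center or the Fitting
subgroup, as the surjection $S_3\to C_2$ shows. The surjection from the
Frobenius group of order $20$ onto $C_4$ excludes the Frattini
subgroup.

In contrast, some program returns a Sylow $p$-subgroup on every
listing. Indeed, a Sylow $p$-subgroup of $\cG_{n,n}$ maps onto a Sylow
$p$-subgroup of each quotient, and test (b) in the proof of
Theorem~\ref{thm:def} can be changed accordingly. The result depends on
the listing. So the conclusion in~\cite{KL} that $Z\,G$ is
characteristic requires $Z\,G$ to be independent of the listing.

The center and the Fitting and Frattini subgroups do satisfy the
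inclusion $\phi(\zeta(G))\subseteq\zeta(H)$ for surjections
$\phi:G\to H$. Such operations are called \emph{continuous} in the
\coq library of subgroup functors (see~\cite{Garillot}). This inclusion
is also a free theorem, at a type suggested by Lyndon's positivity
theorem~\cite{Lyndon}.

Let $\Gamma^+$ declare $\alpha:\Set_0$ with the three group operations,
an abstract type $\beta:\Set_0$ of truth values with
$\top,\bot,\wedge,\vee$ and no negation, and a test
$\mathtt{eq}:\alpha\to\alpha\to\beta$. A term
$\Gamma^+\vdash Z:\mathtt{list}\,\alpha\to\alpha\to\beta$
\emph{decides} $\zeta$ if, when instantiated with the booleans and
equality, it decides $x\in\zeta(G)$ from any listing of $G$ and any
$x\in G$.

\begin{thm}\label{thm:pos}
  An operation is decided by such a term if and only if it is
  continuous and effective. In that case $n^{O(\log^2n)}$ calls to the
  operations of $\Gamma^+$ suffice on $n$-listings.
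\end{thm}
\begin{proof}
  Suppose that $Z$ decides $\zeta$. Instantiating it on tables shows
  that $\zeta$ is effective. Apply the abstraction theorem
  of~\cite{KL}, with the graph of $\phi$ as the relation on $\alpha$
  and implication as the relation on $\beta$. Every operation of
  $\Gamma^+$ respects these relations. Hence $Z\,l\,x$ implies
  $Z\,\phi(l)\,\phi(x)$, which is continuity.

  Conversely, let $l$ be an $n$-listing of $G$ and
  $d=\lceil\log n\rceil$. Enumerate the groups $K$ of order at most $n$
  up to isomorphism. For each, choose a generating $d$-tuple $\kappa$.
  For $u\in K$, choose a word $w_u$ of length at most $n$ with
  $w_u(\kappa)=u$, taking $w_1$ empty. For each $u_0\in\zeta(K)$ and
  each $d$-tuple $z$ of entries of $l$, form the conjunction of
  \begin{gather*}
    \bigwedge_{u,i}\ w_u(z)\,z_i=w_{u\kappa_i}(z),\\
    \bigwedge_j\bigvee_u\ l_j=w_u(z),\qquad x=w_{u_0}(z).
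  \end{gather*}
  It says that $\kappa\mapsto z$ extends to a surjection $K\to G$ that
  sends $u_0$ to $x$. The disjunction of all these formulas implies
  $x\in\zeta(G)$ by continuity, and the case $K\cong G$ gives the
  converse. Its size is $n^{O(\log^2n)}$ by~\cite{Pyber}, and a closed
  term builds it from~$n$.
\end{proof}

\section{Conclusion}

For operations on finite groups, the free theorem and effectiveness
together characterize what can be written at the type
$\fingrp\to\fingrp$. Rewriting an operation at this type may, however,
turn a polynomial-time algorithm into an exponential one. A tactic
based on parametricity may therefore be better served by the positive
equality test of Theorem~\ref{thm:pos}. It yields only an inclusion,
but it covers every effective continuous operation with
quasi-polynomially many calls. Our exponential example uses the
insoluble group $A_5$, and we do not know whether a formation of
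soluble groups can be as expensive.

\end{document}
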